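# EXACT SIMULTANEOUS TAKAGI FACTORIZATION: THE SHARP CONDITION NUMBER THRESHOLD √2 FOR SPURIOUS LOCAL MAXIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SD-CPO method reduces a Canonical Polyadic Decomposition (CPD) with a semi-unitary factor matrix to the simultaneous Takagi factorization of a basis of a certain matrix space. For noise-free data, we determine how well conditioned this basis has to be. We first prove that, in every dimension, all local maxima of the diagonalization criterion are global when the condition number is at most $\sqrt2$. This covers bases that are orthonormal in their upper triangular entries. Second, we show that the constant cannot be increased. For every larger condition number and all sufficiently large dimensions, we construct data with a nondegenerate local maximum whose value is an arbitrarily small fraction of the optimum. The Jacobi iteration cannot leave its neighbourhood. The threshold is the same for the orthogonal diagonalization of real symmetric matrices.

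**Key words.** polyadic decomposition, orthogonality, simultaneous matrix diagonalization, Takagi factorization, Jacobi iteration, local maximum, weighing matrix.

## 1. Introduction

Complex symmetric $R\times R$ matrices admit a simultaneous Takagi factorization if

$$M^{(r)}=F_0\Lambda_rF_0^T,\qquad 1\le r\le K, \tag{1.1}$$

with $F_0$ unitary and all $\Lambda_r$ diagonal. To find $F_0$ one maximizes

$$f(F)=\sum_{r=1}^K\big\|\operatorname{diag}\big(F^HM^{(r)}\overline F\big)\big\|^2 \tag{1.2}$$

over the unitary matrices. We call $F$ a *solution* if it equals $F_0$ up to the order and phases of its columns. A local maximum that is not global is called *spurious*. In the *real case*, $F_0$ and the $\Lambda_r$ are real and $F$ ranges over the orthogonal matrices.

Sørensen, De Lathauwer, Comon, Icart and Deneire [10] use this problem to compute a CPD of rank $R$ with one semi-unitary factor matrix. Following [4], their SD-CPO method first computes a basis of the $R$-dimensional space $\{F_0\Lambda F_0^T:\Lambda\text{ diagonal}\}$. It then maximizes (1.2) by Jacobi rotations, in the manner of [2, 3]. Their uniqueness conditions determine the global maximizers. They leave open whether other local maximizers exist, and this depends on the basis, which [10] does not prescribe.

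For criteria of this type, Usevich, Li and Comon [11] prove that the accumulation points of a gradient-based Jacobi method are stationary, and they establish local linear convergence. The closest result on the local maxima themselves concerns a real orthonormal basis. Then (1.2) is the sum of the fourth powers of the entries of an orthogonal matrix. Zhai et al. [13] conjectured that this function has no spurious local maxima, and this was proved by Boumal [1] and independently by Jin [5]. Condition number thresholds for spurious optima are known in other problems, such as synchronization [7].

The contribution of this paper is the exact threshold for (1.2). We extend the theorem of [1, 5] to complex data and from condition number $1$ to $\sqrt2$. We then construct examples for every larger value. The endpoint matters in practice, since $\sqrt2$ is the bound obtained when a null space is computed with the upper triangular entries as unknowns.

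The paper is organized as follows. Section 2 states the results. Sections 3 and 4 treat condition numbers up to $\sqrt2$ and above $\sqrt2$, respectively. Section 5 returns to SD-CPO, and section 6 concludes.

**Notation.** The symbols $*$ and $\odot$ denote the Hadamard and Khatri-Rao products, and a bar denotes conjugation. We write $\langle A,B\rangle=\operatorname{Tr}(A^HB)$ and $\|A\|^2=\langle A,A\rangle$. The order $\preceq$ is the positive semidefinite order, and $e_k$ is the $k$th unit vector. A *monomial* matrix is a unitary matrix with one nonzero entry in each column.

## 2. Problem Formulation and Main Results

### 2.1. The threshold

Let $K\ge R$ and define $D\in\mathbb C^{K\times R}$ by $D_{rk}=(\Lambda_r)_{kk}$. Then

$$\big[\operatorname{Vec}M^{(1)},\dots,\operatorname{Vec}M^{(K)}\big]=(F_0\odot F_0)D^T .$$

The *condition number* $\kappa$ of the data is the ratio of the first to the $R$th singular value of this matrix. It can be computed without knowing $F_0$. As $F_0\odot F_0$ is semi-unitary, $\kappa^2$ is the condition number of $G=D^HD$.

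**Theorem 2.1.** *Let (1.1) hold with $\kappa\le\sqrt2$. At every stationary point of $f$ that is not a solution, there is a direction in which the second derivative of $f$ is positive. Hence the local maximizers are exactly the solutions. This also holds in the real case.*

We call a stationary point $F$ a *nondegenerate local maximizer* if $t\mapsto f(Fe^{t\Omega})$ has a negative second derivative at $0$ for every skew-Hermitian $\Omega\ne0$ with zero diagonal. Since $f$ does not depend on column phases, such a point is a local maximizer, and it is strict up to these phases.

**Theorem 2.2.** *Let $\kappa>\sqrt2$ and $0<\varepsilon<1$. For all sufficiently large $R$ there are real data (1.1), with $K=R$ and condition number $\kappa$, such that $F=I$ is a nondegenerate local maximizer of $f$ over the unitary matrices and*

$$f(I)\le\varepsilon\max f .$$

*In particular, $I$ is also a strict spurious local maximizer in the real case.*

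### 2.2. First and second derivatives

Put $U=F_0^T\overline F$ and $W=U*U$. The $j$th diagonal entry of $F^HM^{(r)}\overline F$ is $(DW)_{rj}$, so

$$f(F)=g(U):=\langle W,GW\rangle .$$

The solutions correspond to the monomial matrices $U$. They attain the maximum $\sum_r\|M^{(r)}\|^2=\operatorname{Tr}G$.

**Lemma 2.3.** *The point $U$ is stationary if and only if $S=U^H\big((GW)*\overline U\big)$ is Hermitian. In that case, for skew-Hermitian $\Omega$, $\Delta=U\Omega$ and $Y=U*\Delta$,*

$$h(\Omega):=\frac14\frac{d^2}{dt^2}g(Ue^{t\Omega})\Big|_{t=0}=2\langle Y,GY\rangle+\operatorname{Re}\langle GW,\Delta*\Delta\rangle+\operatorname{Tr}(S\Omega^2). \tag{2.1}$$

*The same holds in the real case, with real $\Omega$.*

*Proof.* Along the curve, $W$ becomes

$$W+2tY+t^2\big(\Delta*\Delta+U*(U\Omega^2)\big)+O(t^3).$$

For every matrix $X$ we have $\langle GW,U*(UX)\rangle=\langle S,X\rangle$. The first derivative is therefore $4\operatorname{Re}\langle S,\Omega\rangle$, which vanishes for all $\Omega$ exactly when $S$ is Hermitian. The coefficient of $t^2$ gives (2.1). □

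## 3. Condition Number at Most √2

In this section $U$ is stationary and $G$ is scaled so that $I\preceq G\preceq2I$. The matrix $P$ with entries $p_{kj}=|u_{kj}|^2=|w_{kj}|$ is doubly stochastic. We put

$$\mu=\max_{k,j}p_{kj},\qquad B=W^HW,\qquad C=W^HGW .$$

We use a complex version of the rank-two directions of [5]. For $G=I$ it is enough to test the direction attached to a largest entry, as is done there. For general $G$ we can do this when $\mu\ge1/6$. For smaller $\mu$ we use a weighted average over all entries instead.

### 3.1. Test directions

For $u_{kj}\ne0$ let

$$\zeta=u_{kj}/|u_{kj}|,\qquad \phi=\zeta^2,\qquad E=\zeta e_ke_j^T,\qquad h_{kj}=h(U^HE-E^HU).$$

Let $w_j$ denote the $j$th column of $W$.

**Lemma 3.1.** *We have*

$$h_{kj}=2\langle Y,GY\rangle+\operatorname{Re}\big[\overline\phi\,(GW+WC)_{kj}\big]-C_{jj}-\operatorname{Re}(GWW^H)_{kk}. \tag{3.1}$$

*Column $j$ of $Y$ equals $\sqrt{p_{kj}}\,(\phi e_k-w_j)$, and $|y_{il}|^2=p_{ij}p_{kl}p_{il}$ for $l\ne j$. In particular,*

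$$\|Y\|^2=p_{kj}-2p_{kj}^2+(PP^TP)_{kj}. \tag{3.2}$$

*Proof.* The entries of $\Delta=E-UE^HU$ are $\zeta\delta_{ik}\delta_{lj}-\overline\zeta u_{ij}u_{kl}$. This gives the statements about $Y$, as well as

$$\operatorname{Re}\langle GW,\Delta*\Delta\rangle=\operatorname{Re}\big[\overline\phi\,(GW+WC)_{kj}\big]-2\operatorname{Re}\big[\overline w_{kj}(GW)_{kj}\big].$$

Next,

$$\Omega^2=U^HEU^HE+(U^HEU^HE)^H-E^HE-U^HEE^HU .$$

Using $EU^HE=u_{kj}e_ke_j^T$, $S=S^H$ and $US=(GW)*\overline U$, we find

$$\operatorname{Tr}(S\Omega^2)=2\operatorname{Re}\big[\overline w_{kj}(GW)_{kj}\big]-C_{jj}-\operatorname{Re}(GWW^H)_{kk}.$$

Substitution in (2.1) gives (3.1). □

### 3.2. Stationary points with a large entry

**Lemma 3.2.** *If $p_{kj}=\mu$ and $1/6\le\mu<1$, then $h_{kj}>0$.*

*Proof.* Expression (3.1) does not depend on column phases, so we assume $\phi=1$. Put

$$\nu=1-\mu,\qquad \rho=\sum_{l\ne j}p_{kl}^2 .$$

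Define vectors $x,z$, indexed by $i\ne k$, and a number $\xi$ by

$$x_i=w_{ij},\qquad z_i=\sum_{l\ne j}w_{il}\overline w_{kl},\qquad \xi=\operatorname{Re}x^Hz .$$

We have $|z_i|\le\sum_{l\ne j}p_{il}p_{kl}$. Each of these sums is at most $\mu\nu$, and their total is at most $\nu$. Together with double stochasticity this gives

$$\|z\|^2\le\mu\nu^2,\qquad \rho\le\min(\mu\nu,\nu^2),\qquad \|x\|^2\le\min(\mu\nu,\nu^2). \tag{3.3}$$

The columns $l\neq j$ of $Y$ have total squared norm

$$\sum_ip_{ij}\sum_{l\ne j}p_{il}p_{kl}\ge\mu\rho+|\xi| .$$

Let $a=e_k-w_j$ and $v=w_j-WW^He_k+2\mu a$. From (3.1) and $G\succeq I$ we obtain

$$h_{kj}\ge\operatorname{Re}a^HGv+2\mu\rho+2|\xi|. \tag{3.4}$$

Listing coordinate $k$ first, we have

$$a=(\nu,-x),\qquad v=\big(3\mu\nu-\rho,\ (1-3\mu)x-z\big),\qquad v-3\mu a=(-\rho,\ x-z).$$

Apply the polarization identity for $G-I$ to the vectors $v\pm3\mu a$. Since $0\preceq G-I\preceq I$, it yields

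$$\operatorname{Re}a^HGv\ge\operatorname{Re}a^Hv-\frac{\|v-3\mu a\|^2}{12\mu}.$$

After substitution in (3.4), the terms containing $\xi$ are $(1+\frac1{6\mu})\xi+2|\xi|$. This is nonnegative because $\mu\ge1/6$. Hence

$$h_{kj}\ge3\mu\nu^2-(1-3\mu)(\rho+\|x\|^2)-\frac{\rho^2+\|x\|^2+\|z\|^2}{12\mu}.$$

If $1/6\le\mu\le1/3$, then (3.3) gives

$$h_{kj}\ge\nu\Big(\mu+3\mu^2-\frac{2-\mu^2}{12}\Big)>0 .$$

If $\mu\ge1/3$, it gives $h_{kj}\ge\nu^2\big(3\mu-\frac1{4\mu}\big)>0$. □

### 3.3. Stationary points without a large entry

**Lemma 3.3.** *If $\mu\le1/6$, then, summing over the nonzero entries of $U$,*

$$\sum_{k,j}\Big(p_{kj}+\frac75p_{kj}^2\Big)h_{kj}\ \ge\ \frac{23}{600}\sum_{k,j}p_{kj}^3 .$$

*Proof.* Define

$$P_i=\sum_{k,j}p_{kj}^i,\qquad r_k=\sum_jp_{kj}^2,\qquad s_j=\sum_kp_{kj}^2,$$

$$Q=\sum_kr_k^2+\sum_js_j^2,\qquad T=\langle P*P,\,PP^TP\rangle .$$

We will use the four inequalities

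$$Q\le2P_3,\qquad P_4\le P_3/6,\qquad \|B\|^2\ge Q/2,\qquad \|P^TP\|^2\ge Q-P_4 . \tag{3.5}$$

The first follows from the Cauchy–Schwarz bounds $r_k^2\le\sum_jp_{kj}^3$ and $s_j^2\le\sum_kp_{kj}^3$. The second follows from $\mu\le1/6$. The third holds because $W^HW$ and $WW^H$ have the same norm and have diagonals $(s_j)$ and $(r_k)$. For the fourth, multiply the inequality $(PP^TP)_{kj}\ge p_{kj}(r_k+s_j)-p_{kj}^3$ by $p_{kj}$ and sum.

Put $\Gamma=2I-G$ and $C'=W^H\Gamma W=2B-C$. Then $0\preceq\Gamma\preceq I$. The spectral norm of $W$ is at most that of $P$, which is $1$. Therefore $0\preceq C'\preceq B\preceq I$, and

$$\operatorname{Tr}(BC')\le\tfrac23\operatorname{Tr}C'+\tfrac13\|B\|^2,\qquad \operatorname{Tr}C'\ge\|\Gamma W\|^2,\qquad \|C\|\le2\|B\| . \tag{3.6}$$

*Weights $p_{kj}$.* By (3.1), (3.2), $G\succeq I$ and $p_{kj}\phi=w_{kj}$,

$$\sum p_{kj}h_{kj}\ge2\big(P_2-2P_3+\|P^TP\|^2\big)-\operatorname{Tr}C+\operatorname{Tr}(BC).$$

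Substitute $C=2B-C'$. Since $\operatorname{Tr}B=P_2$, the terms in $P_2$ cancel. This is the step that determines the threshold. By (3.5) and (3.6),

$$\sum p_{kj}h_{kj}\ge2Q-2P_4-4P_3+\tfrac53\|B\|^2+\tfrac13\|\Gamma W\|^2 . \tag{3.7}$$

*Weights $p_{kj}^2$.* Define $Z$ by $z_{kj}=(p_{kj}-r_k-s_j)w_{kj}$. In the same way,

$$\sum p_{kj}^2h_{kj}\ge2(P_3-2P_4+T)+\operatorname{Re}\langle Z,GW\rangle+\operatorname{Re}\langle W^H(P*W),C\rangle .$$

We have $\langle Z,W\rangle=P_3-Q$. Moreover $\|Z\|^2\le P_4$, because

$$\sum p_{kj}^2(r_k+s_j)^2\le2\sum_kr_k^3+2\sum_js_j^3\le2\sum p_{kj}^3(r_k+s_j).$$

Hence

$$\operatorname{Re}\langle Z,GW\rangle\ge2(P_3-Q)-\sqrt{P_4}\,\|\Gamma W\| .$$

Entrywise comparison gives

$$\|W^H(P*W)\|^2\le\|P^T(P*P)\|^2\le\mu\,\langle P^T(P*P),P^TP\rangle=\mu T .$$

Since $2T-2\sqrt{\mu T}\,\|B\|\ge-\mu\|B\|^2/2\ge-\|B\|^2/12$, we arrive at

$$\sum p_{kj}^2h_{kj}\ge4P_3-2Q-4P_4-\sqrt{P_4}\,\|\Gamma W\|-\tfrac1{12}\|B\|^2 . \tag{3.8}$$

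*Combination.* Add $7/5$ times (3.8) to (3.7), and use

$$\tfrac13\|\Gamma W\|^2-\tfrac75\sqrt{P_4}\,\|\Gamma W\|\ge-\tfrac{147}{100}P_4 .$$

By (3.5), the sum in the lemma is at least

$$\tfrac85P_3-\tfrac45Q+\tfrac{31}{20}\|B\|^2-\tfrac{907}{100}P_4\ \ge\ \tfrac85P_3-\tfrac1{40}Q-\tfrac{907}{600}P_3\ \ge\ \tfrac{23}{600}P_3 . \qquad\square$$

*Proof of Theorem 2.1.* Let $U$ be stationary and not monomial. An entry of modulus one is the only nonzero entry in its row and column. Delete all such rows and columns. The remaining unitary matrix is stationary for the objective defined by a principal submatrix of $G$, whose eigenvalues again lie in $[1,2]$. We may therefore assume $\mu<1$. Lemma 3.2 or Lemma 3.3 now gives a pair with $h_{kj}>0$. In the real case all test directions are real. □

## 4. Condition Number Larger Than √2

The spurious maximizer will be a normalized *weighing matrix*, that is, a real orthogonal $n\times n$ matrix $U$ with entries $0$ and $\pm w^{-1/2}$. We denote the support of its $j$th column by $\mathcal S_j$. For any $n\times n$ matrix $X$, we obtain $X^{\rm s}$ by setting the entries outside the support of $U$ to zero.

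### 4.1. A sufficient condition

**Lemma 4.1.** *Let $U$ be as above, let $\Pi$ be a real orthogonal projector and let $\theta,\eta\ge0$. Assume that*

1. *$\Pi$ fixes the indicator vector of every $\mathcal S_j$;*
2. *$\|\Pi x\|^2\le\theta\|x\|^2$ whenever $x$ is supported on some $\mathcal S_j$ and its entries sum to zero;*
3. *$\|(U\Omega)^{\rm s}\|^2\le\frac{1+\eta}2\|\Omega\|^2$ for every real skew-symmetric $\Omega$.*

*Let $\lambda>1$, $G=I+(\lambda-1)\Pi$ and $\sigma=1+(\lambda-1)\theta$. If*

$$2\sigma(1+\eta)<\lambda(1-\eta), \tag{4.1}$$

*then $U$ is a nondegenerate local maximizer of $g$ over the unitary matrices, and $g(U)=\lambda n/w$.*

*Proof.* Assumption 1 gives $GW=\lambda W$. Hence $g(U)=\lambda n/w$ and $S=(\lambda/w)I$, so $U$ is stationary.

Let $\Omega\ne0$ be skew-Hermitian with zero diagonal, and write $\Delta=\Delta_1+i\Delta_2$ with $\Delta_1,\Delta_2$ real. Column $j$ of $Y$ is supported on $\mathcal S_j$ and sums to $\Omega_{jj}=0$. Assumption 2 therefore gives $\langle Y,GY\rangle\le\sigma\|\Delta^{\rm s}\|^2/w$. By (2.1),

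$$w\,h(\Omega)\le(2\sigma+\lambda)\|\Delta_1^{\rm s}\|^2-\lambda\|\Delta_1\|^2+(2\sigma-\lambda)\|\Delta_2^{\rm s}\|^2-\lambda\|\Delta_2\|^2 .$$

Assumption 3 applies to $\Delta_1=U\operatorname{Re}\Omega$. Condition (4.1) implies both $(2\sigma+\lambda)\frac{1+\eta}2<\lambda$ and $2\sigma<\lambda$. Thus $h(\Omega)<0$. □

As $\theta,\eta\to0$, condition (4.1) becomes $\lambda>2$. It remains to construct examples with arbitrarily small $\theta$ and $\eta$.

### 4.2. Construction of the weighing matrix

We partition a finite abelian group into cosets of different subgroups and place characters on each coset. This way of building orthogonal systems is related to McFarland's construction of difference sets [8]. Here all the subgroups will lie on one quadric, which defines $\Pi$.

Let $q$ be a power of $2$, let $\mathbb F$ be the field with $q$ elements, and let $\operatorname{tr}:\mathbb F\to\mathbb F_2$ be the trace. Fix $d\in\mathbb F$ with $\operatorname{tr}d=1$, so that $\pi(X)=X^2+X+d$ is irreducible. On $\mathbb F^3$ we use the usual dot and cross products, and we define

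$$Ly=(y_1+y_2,\ dy_2+dy_3,\ dy_2),\qquad N(y)=y\cdot Ly=y_1^2+y_1y_2+dy_2^2 .$$

Note that $N(y)=0$ only if $y_1=y_2=0$. Consider the additive groups

$$V=\{v\in\mathbb F^3:\operatorname{tr}v_1=0\},\qquad \mathcal A=V\times\mathbb F^3,$$

of orders $m=q^3/2$ and $n=q^6/2$. Their characters take the values $\pm1$. For $t\in\mathbb F^3$ define the *tile*

$$\mathcal T_t=\{(v,\ Lt+v\times t):v\in V\}.$$

The tiles partition $\mathcal A$, because $y\mapsto Ly+v\times y$ is injective for every $v\in V$. Indeed, suppose that $Ly+v\times y=0$. Taking the dot product with $y$ gives $y_1=y_2=0$. The equation then reads $y_3(v_2,v_1+d,0)=0$, and $v_1\ne d$.

For a character $\chi$ of $V$ and $t,\alpha\in\mathbb F^3$, define the unit vector $u^\alpha_{t,\chi}\in\mathbb R^{\mathcal A}$ by

$$u^\alpha_{t,\chi}(v,a)=\begin{cases}m^{-1/2}\chi(v)&\text{if }a=\alpha+v\times t,\\0&\text{otherwise.}\end{cases}$$

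The vectors $u_{t,\chi}:=u^{Lt}_{t,\chi}$ are supported on the tiles and form an orthonormal basis. Let $\Phi$ be the orthogonal Fourier matrix with entries $\Phi_{\psi,x}=n^{-1/2}\psi(x)$, where $\psi$ runs over the characters of $\mathcal A$. We define

$$U=\big[\Phi u_{t,\chi}\big]_{(t,\chi)},\qquad \Pi=\Phi D_{\mathcal Q}\Phi^T,$$

where $D_{\mathcal Q}$ is the diagonal indicator matrix of $\mathcal Q=\{(v,a)\in\mathcal A:v\cdot a=0\}$.

**Proposition 4.2.** *The matrix $U$ is a normalized weighing matrix with $w=q^3$. Assumptions 1–3 of Lemma 4.1 hold with*

$$\theta=\frac2q,\qquad \eta=\frac3{\sqrt q}+\frac2q .$$

The proof uses the following lemma, which is proved in subsection 4.3. For $\delta\in\mathcal A$, let $A_\delta$ be the symmetric $q^3\times q^3$ matrix with entries

$$A_\delta(t,t')=\#\{x\in\mathcal T_t:\ x+\delta\in\mathcal T_{t'}\}.$$

**Lemma 4.3.** *For $\delta\ne0$ we have $A_\delta\succeq-\eta mI$, with $\eta$ as in Proposition 4.2.*

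*Proof of Proposition 4.2.* Let $\mathcal S_{t,\chi}$ be the set of the $q^3$ characters $\psi$ that satisfy $\psi(v,v\times t)=\chi(v)$ for all $v\in V$. By orthogonality of characters, the entry $\psi$ of $\Phi u^\alpha_{t,\chi}$ equals $q^{-3/2}\psi(0,\alpha)$ on $\mathcal S_{t,\chi}$ and vanishes elsewhere. So $U$ is a normalized weighing matrix with these column supports.

For fixed $(t,\chi)$, the $q^3$ vectors $u^\alpha_{t,\chi}$ have disjoint supports. Their transforms therefore form an orthonormal basis of the vectors supported on $\mathcal S_{t,\chi}$. The transform for $\alpha=0$ is a multiple of the indicator vector.

A point $(v,\alpha+v\times t)$ lies in $\mathcal Q$ exactly when $v\cdot\alpha=0$. This holds for all $v$ if $\alpha=0$, and for a fraction of at most $q^2/m=2/q$ of them otherwise. Assumptions 1 and 2 follow.

Now let $\Omega$ be real and skew-symmetric, and put $\Theta=\Phi^TU\Omega U^T\Phi$. This is a skew-symmetric matrix with $\|\Theta\|=\|\Omega\|$, and column $(t,\chi)$ of $U\Omega$ is $\Phi\Theta u_{t,\chi}$. Hence

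$$\|(U\Omega)^{\rm s}\|^2=\sum_{t,\chi,\alpha}\big\langle u^{Lt+\alpha}_{t,\chi},\Theta u_{t,\chi}\big\rangle^2,$$

where

$$\big\langle u^{Lt+\alpha}_{t,\chi},\Theta u_{t,\chi}\big\rangle=\frac1m\sum_{\beta\in V}\chi(\beta)\sum_{x\in\mathcal T_t}\Theta_{x+(\beta,\,\alpha+\beta\times t),\ x}.$$

Let $J$ be the tile–point incidence matrix, and define $b_\delta\in\mathbb R^{\mathcal A}$ by $b_\delta(x)=\Theta_{x+\delta,x}$. For fixed $t$, the point $(\beta,\alpha+\beta\times t)$ runs once through $\mathcal A$. Parseval's identity in $\chi$ and $b_0=0$ give

$$\|(U\Omega)^{\rm s}\|^2=\frac1m\sum_{\delta\ne0}\|Jb_\delta\|^2 .$$

Let $T_\delta$ be the matrix of translation by $\delta$. Since $2\delta=0$ and $\Theta$ is skew-symmetric, $b_\delta$ is fixed by the orthogonal projector $(I-T_\delta)/2$. By Lemma 4.3,

$$\tfrac12J(I-T_\delta)J^T=\tfrac12(mI-A_\delta)\preceq\tfrac{1+\eta}2\,mI .$$

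Thus $\|Jb_\delta\|^2\le\frac{1+\eta}2m\|b_\delta\|^2$. As $\sum_\delta\|b_\delta\|^2=\|\Theta\|^2$, assumption 3 follows. □

### 4.3. The least eigenvalue

We use the following form of Weil's bound; see [9, chapter 4] or [12, section 2]. Its use for eigenvalues of Cayley graphs is as in [6].

**Theorem 4.4 (Weil).** *If $\Xi$ is a nonprincipal Dirichlet character of $\mathbb F[X]$ modulo a polynomial of degree $\ell$, then $\big|\sum_{c\in\mathbb F}\Xi(X+c)\big|\le(\ell-1)\sqrt q$.*

*Proof of Lemma 4.3.* Write $\delta=(\beta,\alpha)$ and $y=t+t'$. The entry $A_\delta(t,t')$ counts the $v\in V$ with

$$v\times y=Ly+\alpha+\beta\times t' . \tag{4.2}$$

For $y\ne0$, the map $v\mapsto v\times y$ on $\mathbb F^3$ has kernel $\mathbb Fy$ and image $y^\perp$. So (4.2) is solvable in $\mathbb F^3$ exactly when

$$\Psi(t,t'):=N(y)+\alpha\cdot y+\beta\cdot(t\times t')=0 .$$

Its solutions then form a line with direction $y$. If $y_1\ne0$, exactly $q/2$ of them lie in $V$. If $y_1=0$, none or all $q$ of them do.

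Let $H$ be the indicator matrix of $\Psi=0$. We have shown that

$$A_\delta=\tfrac q2(H+E),$$

where the symmetric matrix $E$ is supported on $\{y_1=0,\ \Psi=0\}$. Its off-diagonal entries lie in $\{0,\pm1\}$ and its diagonal entries are at least $-1$. For fixed $t$ and $y_1=0$, the equation $\Psi=0$ reads

$$dy_2^2+(\alpha+\beta\times t)\cdot y=0 .$$

It has at most $2q$ solutions, including $y=0$. Gershgorin's theorem gives $E\succeq-2qI$. Since $\frac q2(3q^{3/2}+2q)=\eta m$, it suffices to prove

$$H\succeq-3q^{3/2}I . \tag{4.3}$$

Put $\gamma=\beta+e_3$ and $\varphi(t)=N(t)+\alpha\cdot t$. Then

$$\Psi(t,t')=\varphi(t)+\varphi(t')+\gamma\cdot(t\times t').$$

*Case 1: $\gamma=0$.* Here $H$ is the indicator matrix of an equivalence relation, so $H\succeq0$.

*Case 2: $\gamma\ne0$ and $(\beta_1,\beta_2,\alpha_3)\ne0$.* Choose a plane $\mathcal P$ complementary to $\mathbb F\gamma$, and write $t=p+c\gamma$ with $p\in\mathcal P$. The polynomial $c\mapsto\varphi(p+c\gamma)$ has degree $1$ or $2$. Indeed, the coefficient of $c^2$ is $N(\gamma)$. If it vanishes, then $\beta_1=\beta_2=0$ and the coefficient of $c$ is $\alpha_3\gamma_3\ne0$.

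The map $t\mapsto(p,\varphi(t))$ is thus at most two-to-one. Consequently $H=ZH_0Z^T$, where $Z^TZ\preceq2I$ and $H_0$ is the indicator matrix of the relation

$$s+s'=\gamma\cdot(p\times p')$$

on $\mathcal P\times\mathbb F$. A Fourier transform in $s$ splits $H_0$ into blocks $[\psi(\gamma\cdot(p\times p'))]_{p,p'}$, one for each additive character $\psi$ of $\mathbb F$. The trivial character gives the all-ones matrix. The bilinear form is nondegenerate on $\mathcal P$, so every other block is a Hadamard matrix of order $q^2$ and has spectral norm $q$. Hence $H\succeq-2qI$.

*Case 3: $\beta_1=\beta_2=\alpha_3=0$.* Now $\Psi$ does not depend on $t_3$ and $t_3'$. So $H$ is the Kronecker product of a matrix $H_1$ and the $q\times q$ all-ones matrix, and it suffices to show $H_1\succeq-3\sqrt q\,I$.

Let $\omega$ be a root of $\pi$, and identify $(t_1,t_2)$ with $t_1+t_2\omega\in\mathbb F_{q^2}$. With $a=\alpha_2+\alpha_1\omega$ and $z=a+\beta_3t$, we have

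$$\Psi=y^{q+1}+yz^q+y^qz .$$

If $z=0$, its only zero is $y=0$. If $z\ne0$, the other zeros are given by $z/y+(z/y)^q=1$, that is, by

$$y=\frac z{\omega+c},\qquad c\in\mathbb F .$$

If $\beta_3=0$, then $z=a\ne0$. In this case $H_1-I$ is the adjacency matrix of a Cayley graph of the additive group of $\mathbb F_{q^2}$, with generators $a/(\omega+c)$.

If $\beta_3\ne0$, label the vertices by $z$. Apart from the isolated vertex $z=0$, the matrix $H_1-I$ then describes a Cayley graph of the multiplicative group, with generators $(\omega+\beta_3+c)/(\omega+c)$.

The eigenvalues of these two Cayley graphs are the sums $\sum_c\Xi(X+c)$ with, respectively,

$$\Xi(b)=\psi\Big(\frac{a\,b'(\omega)}{b(\omega)}\Big)\qquad\text{and}\qquad\Xi(b)=\chi\Big(\frac{b(\omega+\beta_3)}{b(\omega)}\Big).$$

Here $b\in\mathbb F[X]$ has derivative $b'$, and $\psi$ and $\chi$ run over the additive and multiplicative characters of $\mathbb F_{q^2}$. These $\Xi$ are Dirichlet characters modulo $\pi(X)^2$ and $\pi(X)\pi(X+\beta_3)$, respectively. Both moduli have degree $4$ and no linear factor. The sum equals $q$ if $\Xi$ is principal, and otherwise has modulus at most $3\sqrt q$ by Theorem 4.4. This proves (4.3). □

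*Proof of Theorem 2.2.* Put $\lambda=\kappa^2>2$. Take $q$ so large that $\lambda/q^3\le\varepsilon/2$ and that (4.1) holds with the values in Proposition 4.2. Since $\Pi\ne0,I$, the matrix $I+(\lambda-1)\Pi$ has exactly the eigenvalues $1$ and $\lambda$.

Let $R\ge2n/\varepsilon$. Build block diagonal $R\times R$ matrices $U$ and $G$ from $\lfloor R/n\rfloor$ copies of the example, completing both by an identity block. Then $S$ is positive diagonal, so $U$ is stationary.

In (2.1), the off-diagonal blocks of $\Omega$ enter only through $\operatorname{Tr}(S\Omega^2)$, which is negative definite. On the copies of the example, $h$ is negative by Lemma 4.1. On the identity block only $\operatorname{Tr}(S\Omega^2)$ remains when $\Omega$ has zero diagonal. So $U$ is a nondegenerate local maximizer, and

$$g(U)\le\lambda R/q^3+n\le\varepsilon R\le\varepsilon\operatorname{Tr}G .$$

Finally take $D=G^{1/2}$ and $F_0=U^T$, so that $F=I$ corresponds to $U$. □

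**Remark.** The examples are explicit but large. For $\kappa=3$, condition (4.1) holds with $q=64$. This gives $R=2^{35}$ and $f(I)\le9\cdot2^{-18}\max f$.

## 5. Consequences for SD-CPO

Consider a tensor with matrix representation $X_{(1)}=(A^{(1)}\odot A^{(2)})A^{(3)T}$, where $A^{(3)}$ is semi-unitary with $R$ columns. SD-CPO assumes that the Khatri-Rao product of the second compound matrices of $A^{(1)}$ and $A^{(2)}$ has full column rank [10, Theorem 2.2].

Let $X_{(1)}=U_X\Sigma V_X^H$ be the compact singular value decomposition. Then $A^{(1)}\odot A^{(2)}=U_X\Sigma F_0$ with $F_0$ unitary. The space

$$\mathcal M=\{F_0\Lambda F_0^T:\Lambda\text{ diagonal}\}$$

is the set of symmetric solutions of a homogeneous linear system built from $U_X\Sigma$, and $M^{(1)},\dots,M^{(R)}$ is a basis of it; see [4] and [10, section 4.1].

**Corollary 5.1.** *In this noise-free setting, let the basis of $\mathcal M$ be orthonormal for the norm*

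$$\|M\|_c^2=\sum_i|m_{ii}|^2+c\sum_{i<j}|m_{ij}|^2,\qquad 1\le c\le4 .$$

*Then every local maximizer of (1.2) is a solution, and hence yields the CPD.*

*Proof.* For $M=\sum_rz_rM^{(r)}\neq0$ we have $\|M\|_c=\|z\|$. The ratio $\|M\|_c^2/\|M\|^2$ lies between $1$ and $c/2$. Thus $\kappa^2\le\max(c/2,2/c)\le2$, and Theorem 2.1 applies. □

An orthonormal null space basis corresponds to $c=1$ when the unknowns are the entries $m_{ij}$ with $i\le j$. It corresponds to $c=4$ when they are $m_{ii}$ and $2m_{ij}$. Both conventions are covered by the endpoint of Theorem 2.1. The next result shows that some restriction on the basis is needed, even when all factor matrices are nonsingular.

**Corollary 5.2.** *Let $\kappa>\sqrt2$ and $0<\varepsilon<1$. For all sufficiently large $R$ there are a real $R\times R\times R$ tensor, with $A^{(1)},A^{(2)}$ nonsingular and $A^{(3)}$ orthogonal, and a basis of $\mathcal M$ with condition number $\kappa$ that have the following property. From every starting point near $I$, and for every order of the index pairs, all iterates of the Jacobi method satisfy $f\le\varepsilon\max f$.*

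*Proof.* Take the data of Theorem 2.2 and a positive diagonal $\Sigma$ with strictly decreasing entries. Put $H=F_0^T\Sigma^2F_0$, and obtain $H_s$ by dividing the off-diagonal entries of $H$ by $s$. Choose $s<1$ so close to $1$ that $H_s$ is positive definite. Take square real factors with

$$A^{(1)T}A^{(1)}=H_s,\qquad A^{(2)T}A^{(2)}=(1-s)I+s\mathbf 1\mathbf 1^T,\qquad A^{(3)}=F_0 .$$

They are nonsingular, so the rank condition holds. The Gram matrix of $A^{(1)}\odot A^{(2)}$ is $H$, and therefore $X_{(1)}^TX_{(1)}=\Sigma^2$. Hence $X_{(1)}=U_X\Sigma$ is a singular value decomposition and $A^{(1)}\odot A^{(2)}=U_X\Sigma F_0$. The given data are thus a basis of $\mathcal M$.

By nondegeneracy, the set of monomial matrices has a compact neighbourhood $\mathcal N$ in which $f<f(I)$ at all non-monomial points. We take $\mathcal N$ invariant under right multiplication by monomial matrices. Let $b<f(I)$ be the maximum of $f$ on its boundary.

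A Jacobi step maximizes a quadratic form in a unit vector $x\in\mathbb R^3$ [10, section 4.2]. The pair $\pm x$ determines the rotation up to a monomial factor. If $x_*$ is the chosen dominant eigenvector, then the form is nondecreasing along the great circle arc from the current point to the nearer of $\pm x_*$.

Consecutive iterates are therefore joined, up to a monomial factor, by a path on which $f$ does not decrease. Such a path cannot leave $\{F\in\mathcal N:f(F)>b\}$. This set is a neighbourhood of $I$ on which $f\le f(I)\le\varepsilon\max f$. □

## 6. Conclusion

For exact simultaneous Takagi factorization, and for its real counterpart, $\sqrt2$ is the largest bound on the condition number that excludes spurious local maxima in all dimensions. Up to this bound, every stationary point other than a solution can be improved along one of at most $R^2$ explicit directions. Above it, a local maximum need not reach any fixed fraction of the optimum when the dimension is large.

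For SD-CPO, an orthonormal null space basis in any of the usual coordinates is therefore enough to exclude spurious local maxima, while an arbitrary well-conditioned basis is not. Theorem 2.1 concerns the objective function and does not assert that cyclic Jacobi sweeps avoid its saddle points. We have not determined the smallest dimension in which a given $\kappa>\sqrt2$ admits a spurious local maximum.

## REFERENCES

[1] N. Boumal, *Maximizing the 4-norm over orthogonal matrices has a benign landscape*, Race to the Bottom (blog), December 30, 2024.

[2] A. Bunse-Gerstner, R. Byers and V. Mehrmann, *Numerical methods for simultaneous diagonalization*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 927–949.

[3] J.-F. Cardoso and A. Souloumiac, *Jacobi angles for simultaneous diagonalization*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 161–164.

[4] L. De Lathauwer, *A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 642–666.

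[5] D. Jin, *Local maxima of the entrywise $\ell_4$ norm on the orthogonal group*, arXiv:2607.12431, 2026.

[6] W.-C. W. Li, *Character sums and abelian Ramanujan graphs*, J. Number Theory, 41 (1992), pp. 199–217.

[7] S. Ling, *Improved global landscape guarantees for low-rank factorization in synchronization*, arXiv:2601.20292, 2026.

[8] R. L. McFarland, *A family of difference sets in non-cyclic groups*, J. Combin. Theory Ser. A, 15 (1973), pp. 1–10.

[9] M. Rosen, *Number Theory in Function Fields*, Springer, New York, 2002.

[10] M. Sørensen, L. De Lathauwer, P. Comon, S. Icart and L. Deneire, *Canonical polyadic decomposition with orthogonality constraints*, preprint, whose numbering is used here. Published as *Canonical polyadic decomposition with a columnwise orthonormal factor matrix*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1190–1213.

[11] K. Usevich, J. Li and P. Comon, *Approximate matrix and tensor diagonalization by unitary transformations: convergence of Jacobi-type algorithms*, SIAM J. Optim., 30 (2020), pp. 2998–3028.

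[12] D. Wan, *Generators and irreducible polynomials over finite fields*, Math. Comp., 66 (1997), pp. 1195–1212.

[13] Y. Zhai, Z. Yang, Z. Liao, J. Wright and Y. Ma, *Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group*, J. Mach. Learn. Res., 21 (2020), no. 165, pp. 1–68.
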